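# Blocking Bandits against the Optimal Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

In a blocking bandit, a play of arm $i$ makes that arm unavailable for the next $D_i-1$ slots. Known guarantees for general delays compare the learner with a greedy schedule or with a fraction of the optimum. We study regret against the optimum itself. When the load $\sum_i1/D_i$ is at least $4$, we determine the minimax regret of each delay vector up to an absolute constant. For comparable delays there is a transition at load $1$, below which the factor $\sqrt K$ disappears. When the means are uniformly random, we classify all delay vectors: the optimal regret is $O(1)$, $\Theta(\log T)$ or $\Theta(\log^2T)$, according to two covering conditions on the integers.

The upper bounds that grow with $T$ come from one algorithm, which works under any known constraints that allow restarts. For means with densities at most $\phi$, its leading regret term is $O(\phi K\log^2T)$, however many schedules there are. This is optimal in $\phi$, $K$ and $T$. The algorithm is not polynomial time, and we show that this is unavoidable unless $\mathrm{NP}=\mathrm{RP}$.

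## 1 Introduction

Basu, Sen, Sanghavi and Shakkottai [1] introduced blocking bandits and showed that planning is hard even when the means are known. They therefore measured learning against a greedy $(1-1/e)$-approximation. They also identified *free exploration*: while good arms are blocked, the learner samples other arms at no cost. They asked whether knowledge of the delays gives better regret bounds, and whether covering systems give better lower bounds.

A bound on $(1-1/e)$-regret allows the learner to lose a constant fraction of the reward forever, so it does not isolate the cost of not knowing the means. We answer both questions for regret against the best schedule.

**Illustrative Example:** Write '$-$' for an idle slot.

- With delays $(2,4,4)$, the cycle $1213$ plays every arm as often as possible. There is nothing to learn.
- With delays $(2,3)$, the cycles $12-$ and $121-$ compete, and they tie when $\mu_2=2\mu_1$. Ranking the arms does not solve the problem, and greedy has linear regret whenever $\mu_1<\mu_2<2\mu_1$. However, both cycles sample both arms.
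- With delays $(2,2,2)$, two arms fill every slot, so sampling the third has a price.

For uniformly random means, the optimal regrets in these instances are $O(1)$, $\Theta(\log T)$ and $\Theta(\log^2T)$. We show that every instance behaves like one of them.

### 1.1 Main Contributions

1. **Minimax Regret:** At load at least $4$ and beyond a polynomial horizon, the minimax regret is $\Theta(W\sqrt T)$, where
$$W=\max\Big\{\sum_i\sqrt{x_i}:\ 0\le x_i\le 1/D_i,\ \sum_ix_i\le1\Big\}.$$
For delays in $[m,2m]$ we also treat the loads below $4$. At load at most $1$, with means bounded away from zero, the regret falls to $O(\sqrt T\log m)$ (Theorem 4.1).

2. **A Trichotomy:** Under the uniform prior, the optimal regret is bounded exactly when the delays admit disjoint residue classes. It is $\Theta(\log^2T)$ exactly when a proper subset of the arms can fill every slot. Otherwise it is $\Theta(\log T)$ (Theorem 4.3).

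3. **An Optimal Bound under General Constraints:** For means with densities at most $\phi$, our algorithm has regret $O(\phi H_T\log T)$ plus a restart term (Corollary 3.5). Here $H_T\le K\log(T+1)$ measures how much the play counts vary among undominated schedules. The algorithm knows neither the prior nor $\phi$. In particular, every combinatorial semi-bandit with independent rewards has regret $O(\phi K\log^2T)$. Theorem 4.2 gives a matching lower bound.

4. **Computational Hardness:** No polynomial-time learner has regret $\mathrm{poly}(\phi,K,D_{\max})\,T^{1-a}$ for a constant $a>0$, unless $\mathrm{NP}=\mathrm{RP}$ (Proposition 4.4).

The main new tool is a regularizer defined by a Bellman equation on the polytope of schedules. We bound it by an isolation lemma in which each arm contributes only the logarithm of the range of its play count.

### 1.2 Connections to Existing Results

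1. **Blocking and Recharging Bandits:** Extensions of [1] to contexts, matroids, random delays and recharging rewards [2–5] bound approximate regret, as does the earlier work [6]. General methods for Markov decision processes compete with the optimum, but face $\prod_iD_i$ states. Optimism with an exact planner is a standard route to bounds near $\sqrt{KT}$. Theorem 4.1 identifies the dependence on the delays.

2. **Bayes Regret:** Lai [7] found the asymptotic $\log^2T$ law for ordinary bandits. Atsidakou et al. [8] proved finite-time versions. Their bound for linear bandits retains the expected inverse gap between actions.

3. **Combinatorial Semi-bandits:** For actions in $\{0,1\}^K$, gap-dependent bounds [9] can be combined with the isolation lemma [10], at the price of extra polynomial factors in $K$. That argument needs distinct actions to differ by a full unit in some coordinate. Play frequencies of schedules have no such separation.

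4. **Borrowed Techniques:** We use self-bounding analysis of regularized leaders [11, 12], a logarithmic barrier for stability [13], and queues that feed samples to a simulated learner [14]. Defining a potential by an extremal martingale problem follows the Burkholder method [15]. The two explicit regularizers in our worst-case bounds are modeled on [12] and [16]. The scheduling constructions in Appendix C use standard pinwheel ideas [17, 18].

## 2 Problem Definition

There are $K\ge2$ arms and a known horizon $T\ge2$. Each play of arm $i$ returns an independent reward from a fixed law on $[0,1]$ with unknown mean $\mu_i$. We write $L=\log(2T)$. The letters $c,C$ denote positive absolute constants.

**Schedules:** A schedule $\sigma$ lists the set of arms played in each slot, and $N_i(\sigma)$ counts the plays of arm $i$. In a blocking bandit, $\sigma$ is feasible if each slot has at most one play and plays of arm $i$ are at least $D_i$ slots apart. The delays are known, and idling is allowed.

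**Restart Cost:** More generally, a *system* is a known family of feasible schedules. It contains schedules of every length and is closed under taking contiguous segments. It has *restart cost* $S$ if, for any feasible $\sigma$ and $\tau$, deleting at most $S$ plays from $\tau$ makes $\sigma\tau$ feasible.

Semi-bandits have $S=0$. Blocking bandits have $S\le\min(K,D_{\max})$, because only the first play of an arm in $\tau$ can be blocked, and only in the first $D_{\max}$ slots.

**Regret:** Let $\mathrm{OPT}_T$ be the maximum of $\langle\mu,N(\sigma)\rangle$ over feasible schedules of length $T$. The regret $R_T(\mu)$ is $\mathrm{OPT}_T$ minus the learner's expected reward. A prior on $[0,1]^K$ is *$\phi$-smooth* if each $\mu_i$, conditionally on the other means, has density at most $\phi$.

**Load and Spare Arms:** The load is $\lambda=\sum_i1/D_i$. A set $A$ of arms is *spare* if the arms outside $A$ can fill every slot of an infinite feasible schedule, that is, if they admit a pinwheel covering [19]. Arm $i$ is spare if $\{i\}$ is. The delays are *conflict-free* if there are pairwise disjoint residue classes $a_i\bmod D_i$.

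## 3 Learning under Known Constraints

This section applies to any system with restart cost $S$.

### 3.1 A Regularizer for the Polytope of Schedules

Call a feasible schedule of length $T$ *maximal* if its count vector is coordinatewise maximal among such schedules. Let $N_i^-$ and $N_i^+$ be the extreme values of $N_i$ over maximal schedules. Define
$$Q=\mathrm{conv}\Big\{\frac{N(\sigma)+\mathbf 1}{T}:\sigma\text{ maximal}\Big\}\subseteq[1/T,2]^K,\qquad H_T=\sum_i\log\frac{1+N_i^+}{1+N_i^-}.$$
Let $\mathrm{gap}(x)=\max_{y\in Q}\langle\mu,y-x\rangle$ and $\varepsilon=1/(2K^2T)$.

A *split* of $x\in Q$ is a convex combination $x=\sum_{j=0}^Kp_jy^j$ of points of $Q$ such that
$$p_i\le2\varepsilon x_i\quad\text{and}\quad y^i_i\le2x_i\qquad(1\le i\le K).$$
Its *gain* is $G=\sum_{i\ge1}p_i\,(y_i^i/x_i-1)_+$. A split describes one learning step, in which the allocation moves to $y^i$ when arm $i$ returns a success.

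**Lemma 3.1.** *For each $n\ge1$ there is a least bounded, concave, upper semicontinuous function $\Psi_n$ on $Q$ such that every split satisfies*
$$\sum_jp_j\Psi_n(y^j)+G\le(1+\varepsilon/n)\Psi_n(x).\tag{1}$$
*Moreover $0\le\Psi_n\le4Kn$.*

The cost of learning at time scale $n$ will be
$$B_n(\mu)=\max_{x\in Q}\Big[\Psi_n(x)-\frac n{12}\,\mathrm{gap}(x)\Big]\ge0 .$$
The next two lemmas control it in the worst case and on average.

**Lemma 3.2.** *For each $i$, let $f_i$ be positive, concave and $C^2$ on the range of $x_i$ over $Q$. Suppose that $x f_i(x)|f_i''(z)|\ge n$ whenever $x,z$ lie in this range and $x\le z\le2x$. Then $\Psi_n(x)\le\sum_if_i(x_i)$. In particular, $\Psi_n(x)\le4\sum_i\sqrt{nx_i}$.*

**Lemma 3.3 (Logarithmic isolation).** *Under every $\phi$-smooth prior, $\mathbb E\,B_n(\mu)\le1536\,\phi H_T$ for all $n$.*

The three lemmas are proved in Appendix A.

### 3.2 The Queued Leader Algorithm

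The algorithm runs for $T/\varepsilon$ internal steps, most of which use no time slot. Let $n_t=1$ for the first $1/\varepsilon$ steps, $n_t=2$ for the next $2/\varepsilon$ steps, $n_t=4$ for the next $4/\varepsilon$ steps, and so on. Then $n_t\le T$. Put
$$F_0(x)=4\sum_i\log x_i+2\Psi_1(x),\qquad F_t=F_{t-1}+\frac{2\varepsilon}{n_t}\Psi_{2n_t}.$$
By construction, $F_t-2\Psi_{n_t}-4\sum_i\log x_i$ is concave and nonnegative.

**Algorithm 1 (Queued Leader).** Start with $\theta_0=0$ and an empty first-in first-out queue for each arm. For $t=1,\dots,T/\varepsilon$:

1. **Allocate.** Let $x_t$ maximize $\langle\theta_{t-1},x\rangle+F_t(x)$ over $Q$. Let $\ell_{t,i}$ be one plus the length of queue $i$.
2. **Play.** With probability $8\varepsilon$, do the following.
   - Draw a maximal $\sigma$ with $\mathbb E[(N(\sigma)+\mathbf1)/T]=x_t$.
   - Cut $\sigma$, from left to right, into longest possible segments having at most $\lceil T/L\rceil$ slots and at most $\ell_{t,i}$ plays of each arm $i$.
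   - Select at most one segment, each with probability $1/T$. Play it, deleting at most $S$ plays to preserve feasibility.
   - For each play of that segment, append a token to the arm's queue. Its value is the observed reward. A deleted play gives a *dummy* token of value $1$.
3. **Update.** Select at most one arm, arm $i$ with probability $\varepsilon x_{t,i}$. Remove the first token of its queue, using a dummy if the queue is empty. With probability equal to the token's value, set $\theta_t=\theta_{t-1}+e_i/x_{t,i}$. In all other cases set $\theta_t=\theta_{t-1}$.

Stop once $T$ slots have been played. If the loop ends earlier, finish with any feasible continuation.

### 3.3 Analysis of Queued Leader

**Theorem 3.4.** *For every $\mu\in[0,1]^K$, Queued Leader satisfies*
$$R_T(\mu)\le C(1+S)KL+C\sum_{k\ge0:\,2^k\le2T}B_{2^k}(\mu).$$

**Proof Sketch:** The barrier makes each update a split, so (1) bounds its cost by a multiple of $\Psi_n/n$. The definition of $B_n$ lets us absorb part of that cost into the regret itself. The queues grow as arms are used, so the segments lengthen and only $O(KL)$ restarts occur in expectation. The full proof is in Appendix B.

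Combining this theorem with Lemma 3.3 gives our general bound.

**Corollary 3.5.** *Under every $\phi$-smooth prior,*
$$\mathbb E\,R_T(\mu)\le C\big(\phi H_T+(1+S)K\big)\log T.$$
*For every combinatorial semi-bandit this is $O(\phi K\log^2T)$.*

## 4 Regret of Blocking Bandits

### 4.1 Worst-Case Means

Let $R_T^*$ be the minimax regret over Bernoulli rewards with means in $[1/4,3/4]$.

**Theorem 4.1.**

*(a) Suppose $\lambda\ge4$ and $T\ge\max(K^5,D_{\max})$. Then*
$$cW\sqrt T\le R_T^*\le CW\sqrt T.$$
*The upper bound holds for all reward laws on $[0,1]$.*

*(b) Suppose $\lambda\le4$, all delays lie in $[m,2m]$ with $m\ge2$, and $T\ge m^5$. Then*
$$c\big((\lambda-1)\sqrt m-5\big)\sqrt T\le R_T^*\le C\big(1+(\lambda-1)_+\sqrt m\big)\sqrt T\,\log m .$$

*Queued Leader attains both upper bounds.*

In (b) we have $\lambda m\le K\le2\lambda m$. So for large $m$, any fixed load above $1$ costs order $\sqrt{KT}$, while load $1$ costs $O(\sqrt T\log K)$.

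**Proof Sketch:** For the lower bounds, covering arms with mean $1/2$ put a price on every slot, and good arms are hidden among the spare ones. For the upper bound in (b), every good schedule plays most arms at nearly their maximal rates when the load is near or below $1$. There $\Psi_n$ is small. See Appendix C.

### 4.2 Random Means

**Theorem 4.2.** *Let $S=\min(K,D_{\max})$.*

*(a) For all delays and every $\phi$-smooth prior, Queued Leader has expected regret at most $C(\phi K\log^2T+SK\log T)$.*

*(b) If $\lambda\le1$ and $T\ge2KD_{\max}$, the bound improves to $C\big(\phi\sum_i\log(4D_i)+SK\big)\log T$.*

*(c) Let all delays equal $d<K$, let $\phi\ge2$, and let $T\ge(\phi K)^C$. For some $\phi$-smooth prior on Bernoulli rewards, every learner has expected regret at least $c\,\phi K\log^2T$.*

**Remark (Value of Free Exploration).** Parts (a) and (c) match whenever $d\le\phi\log T$. At load at most $1$, part (b) replaces one factor $\log T$ by the logarithm of the delay.

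**Theorem 4.3.** *Fix the delays, and let the rewards be Bernoulli with $\mu$ uniform on $[0,1]^K$. As $T\to\infty$, the least expected regret of any learner is*

1. *$O(1)$ if the delays are conflict-free;*
2. *$\Theta(\log T)$ if they are not conflict-free and no arm is spare;*
3. *$\Theta(\log^2T)$ if some arm is spare.*

*The implied constants here may depend on the delays.*

The cases are exclusive, because conflict-free delays have $\lambda\le1$ and a spare arm forces $\lambda>1$. Both theorems are proved in Appendix D.

### 4.3 Hardness of Learning the Optimal Schedule

**Proposition 4.4.** *Fix $a,b>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no learner running in time polynomial in $K,D_{\max},T$ has expected regret at most $(\phi KD_{\max})^bT^{1-a}$ for all delays and all $\phi$-smooth priors.*

The proof in Appendix E is a quantitative form of the reduction in [1].

## 5 Conclusion

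Spare arms determine how much exploration blocking provides for free. Under the uniform prior they are the only source of $\log^2T$ regret, and at high load they determine the minimax rate.

Three questions remain open. We do not know the minimax rate when the load is below $4$ and the delays span many scales. We do not know whether the restart term $SK\log T$ can be reduced. For systems in which planning is easy, it would be useful to obtain Corollary 3.5 in polynomial time.

## Appendix A. Proofs of the Regularizer Lemmas

**Proof of Lemma 3.1.** For a bounded function $U$ on $Q$, let $\mathcal SU(x)$ be the supremum of $\sum_jp_jU(y^j)+G$ over splits of $x$. Let $\mathrm{env}(U)$ be the pointwise infimum of the affine majorants of $U$. The map
$$\mathcal AU=(1+\varepsilon/n)^{-1}\mathrm{env}(\mathcal SU)$$
is monotone, preserves nonnegativity, and is a contraction in the supremum norm. Its fixed point $\Psi_n$ is nonnegative, concave and upper semicontinuous, and it satisfies (1).

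If $U$ is any bounded, concave, upper semicontinuous solution of (1), then $\mathcal AU\le U$. Hence $\Psi_n=\lim_k\mathcal A^kU\le U$. Finally $G\le\sum_{i\ge1}p_i\le4K\varepsilon$, so the constant $4Kn$ is such a solution. ∎

**Proof of Lemma 3.2.** Fix a split of $x$ and an arm $i$. Let $d=(y_i^i-x_i)_+$ and $\kappa=n/(x_if_i(x_i))$. Bound each $f_i(y_i^j)$ by the tangent at $x_i$. For $j=i$ the bound improves by $\kappa d^2/2$. Therefore
$$\sum_jp_jf_i(y_i^j)+\frac{p_id}{x_i}\le f_i(x_i)+p_i\Big(\frac d{x_i}-\frac{\kappa d^2}2\Big)\le f_i(x_i)+\frac{p_i}{2\kappa x_i^2}\le\Big(1+\frac\varepsilon n\Big)f_i(x_i).$$
So $\sum_if_i$ satisfies (1), and minimality applies. For $f(x)=4\sqrt{nx}$ we have $xf(x)|f''(z)|\ge4n/2^{3/2}\ge n$. ∎

**Proof of Lemma 3.3.** Put $\theta=n\mu/12$. Let $\Phi(\theta)=\max_{x\in Q}[\langle\theta,x\rangle+\Psi_n(x)]$, attained at $x_\theta$. This point also attains $B_n(\mu)$, so $B_n(\mu)\le\Psi_n(x_\theta)$.

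The slack $s(y)=\Phi(\theta)-\langle\theta,y\rangle-\Psi_n(y)$ is convex and nonnegative. Define
$$q_i(\theta)=\sup\Big\{y_i-x_i-\frac{x_i}2\big(s(x)+s(y)\big):\ x,y\in Q,\ x_i\le y_i\le2x_i\Big\}.$$
Taking $x=y=x_\theta$ shows that $q_i\ge0$. As a supremum of continuous functions of $\theta$, it is measurable.

*Step 1: Reduction to single coordinates.* For a split of $x$, convexity gives $\sum_jp_js(y^j)\ge s(x)$. Hence
$$\sum_{j\ge0}p_js(y^j)\ge\frac12\sum_{i\ge1}p_i\big(s(y^i)+s(x)\big).$$
Since $p_i\le2\varepsilon x_i$, it follows that $G-\sum_jp_js(y^j)\le2\varepsilon\sum_iq_i(\theta)$. Equivalently,
$$\mathcal S\Psi_n(x)\le\Phi(\theta)-\langle\theta,x\rangle+2\varepsilon\sum_iq_i(\theta).$$
The right side is affine in $x$, so it also bounds $\mathrm{env}(\mathcal S\Psi_n)=(1+\varepsilon/n)\Psi_n$. Evaluating at $x_\theta$ gives
$$B_n(\mu)\le\Psi_n(x_\theta)\le2n\sum_iq_i(\theta).\tag{2}$$

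*Step 2: Integration along one coordinate.* Fix $\theta_{-i}$ and write $u=\theta_i$. Let $I$ be the range of $x_i$ over $Q$, and for $z\in I$ set
$$\psi(z)=\max\{\langle\theta_{-i},y_{-i}\rangle+\Psi_n(y):\ y\in Q,\ y_i=z\}.$$
This function is concave and does not depend on $u$. The least slack at $y_i=z$ is $s_u(z)=\Phi(\theta)-uz-\psi(z)$, which is convex and nonnegative.

Suppose a pair $x,y$ has positive value in the definition of $q_i$. Put $a=x_i$ and $w=y_i-x_i$. The value is at most $w$, and both $s_u(a)$ and $s_u(a+w)$ are less than $2w/a$.

At almost every $z$ in the middle half of $[a,a+w]$, convexity and nonnegativity give $|s_u'(z)|\le8/a\le16/z$. This middle half has length $w/2$. Consequently
$$q_i(\theta)\le2\,\mathrm{Leb}\{z\in I:\ |u+\psi'(z)|\le16/z\}.$$
By Tonelli's theorem,
$$\int_{\mathbb R}q_i(u,\theta_{-i})\,du\le2\int_I\frac{32}z\,dz=64\log\frac{1+N_i^+}{1+N_i^-}.$$
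The conditional density of $\theta_i$ is at most $12\phi/n$. Substituting in (2) proves the lemma. ∎

## Appendix B. Proof of the General Regret Bound, Theorem 3.4

For the analysis, let the loop run to its end even if it plays more than $T$ slots. Let $M$ be the expected number of dummies consumed, let $Y$ be the expected number of segments played, and put
$$\Gamma=\varepsilon\sum_t\mathbb E\,\mathrm{gap}(x_t).$$

**Step 1: Each update is a split.** Let $\mathcal G_t$ contain the history through the play stage of step $t$, except for the values of real tokens still in the queues. No decision has used those values.

Put $\nu_{t,i}=\mu_i$ if queue $i$ now starts with a real token, and $\nu_{t,i}=1$ otherwise. Given $\mathcal G_t$, coordinate $i$ of $\theta$ increases with probability $p_i=\varepsilon\nu_{t,i}x_{t,i}$. Let $p_0=1-\sum_{i\ge1}p_i$.

Let $y^j$ maximize $\langle\theta_{t-1}+e_j/x_{t,j},\cdot\rangle+F_t$, and let $y^0=x_t$. If $f$ is concave and $x$ maximizes $f+4\sum_i\log x_i$ on $Q$, then
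$$f(y)-f(x)\le-4\sum_i(y_i/x_i-1)\qquad(y\in Q).$$
Apply this to the two problems solved by $x_t$ and $y^j$, and add. With $r_i=y_i^j/x_{t,i}$, we obtain
$$4\sum_i\frac{(r_i-1)^2}{r_i}\le r_j-1 .$$
The term $i=j$ gives $r_j\le4/3$. Then $(r_i-1)^2/r_i\le1/12$ for all $i$, so $r_i\in[3/4,4/3]$.

It follows that $\bar x_t=\sum_jp_jy^j$ is a split of $\bar x_t$. Also $\bar x_t\le\frac43x_t$, and
$$\|\bar x_t-x_t\|_1\le2K\varepsilon\cdot\tfrac{2K}3\le1/T.$$

**Step 2: Regret of the allocations.** Let $V_t=\max_Q[\langle\theta_t,\cdot\rangle+F_t]$, and let $G$ be the gain of the split above. Then
$$\mathbb E[V_t\mid\mathcal G_t]=\langle\theta_{t-1},\bar x_t\rangle+\sum_{j\ge0}p_jF_t(y^j)+\sum_{i\ge1}\frac{p_iy_i^i}{x_{t,i}}.$$
The last sum is at most $\varepsilon\langle\nu_t,\bar x_t\rangle+2G$. By (1) and the concavity of $F_t-2\Psi_{n_t}$, the middle sum is at most $F_t(\bar x_t)-2G+(2\varepsilon/n_t)\Psi_{n_t}(\bar x_t)$. Using the optimality of $x_t$ and the definition of $F_t$, we get
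$$\mathbb E[V_t\mid\mathcal G_t]\le V_{t-1}+\varepsilon\langle\nu_t,\bar x_t\rangle+\frac{2\varepsilon}{n_t}\big(\Psi_{n_t}(\bar x_t)+\Psi_{2n_t}(x_t)\big).\tag{3}$$
By the definition of $B_n$, the last term is at most
$$\frac\varepsilon6\,\mathrm{gap}(\bar x_t)+\frac\varepsilon3\,\mathrm{gap}(x_t)+\frac{2\varepsilon}{n_t}\big(B_{n_t}+B_{2n_t}\big).$$

Let $x^*\in Q$ have gap zero. We have $V_0\le4K\log2+8K$ and
$$\mathbb EV_{T/\varepsilon}\ge\varepsilon\sum_t\mathbb E\langle\nu_t,x^*\rangle-4K\log T.$$
Since $\nu_t\ge\mu$,
$$\langle\nu_t,x^*-\bar x_t\rangle\ge\mathrm{gap}(\bar x_t)-\tfrac43\langle\nu_t-\mu,x_t\rangle,\qquad\varepsilon\sum_t\mathbb E\langle\nu_t-\mu,x_t\rangle\le M.$$
Sum (3) over $t$ and use $\mathrm{gap}(\bar x_t)\ge\mathrm{gap}(x_t)-1/T$. This gives
$$\Gamma/2\le4KL+8K+1+\tfrac43M+4\sum_{2^k\le2T}B_{2^k}(\mu).\tag{4}$$

**Step 3: Few restarts.** Let $\Lambda_i=\varepsilon\sum_t\mathbb E[x_{t,i}/\ell_{t,i}]$. The play stage adds $a\le\ell_{t,i}$ tokens to queue $i$, where $a$ has conditional mean $8\varepsilon(x_{t,i}-1/T)$. This raises $\log_2\ell_{t,i}$ by at least $a/\ell_{t,i}$. A removal lowers it by at most $2/\ell_{t,i}$.

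The drift of $\log_2\ell_{t,i}$ is therefore at least $\varepsilon(6x_{t,i}/\ell_{t,i}-8/T)$. At most $8T$ tokens are added in expectation, so Jensen's inequality gives
$$6\Lambda_i\le8+\log_2(1+8T).$$

Every segment of $\sigma$ except the last has either $\lceil T/L\rceil$ slots or exactly $\ell_{t,i}$ plays of some arm $i$. So there are at most $1+L+\sum_iN_i(\sigma)/\ell_{t,i}$ segments. A dummy comes from a deleted play or from an empty queue, and in the latter case $\ell_{t,i}=1$. Thus
$$Y\le8(1+L)+8\sum_i\Lambda_i\le CKL,\qquad M\le SY+\sum_i\Lambda_i\le C(1+S)KL.\tag{5}$$

**Step 4: Regret of the schedule played.** Let $Z$ be the total number of slots played, and let $\ell_0=\lceil T/L\rceil\le2T/L$. Step $t$ contributes $Z_t\in[0,\ell_0]$ slots, with conditional mean $8\varepsilon$. By convexity, the conditional mean of $e^{-Z_t/\ell_0}$ is at most $e^{-5\varepsilon/\ell_0}$. Hence
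$$\mathbb P(Z<T)\le e^{-4T/\ell_0}\le1/T.$$

Put $\rho=\mathrm{OPT}_T/T\le K$. A feasible schedule of length $\ell$ has mean reward at most $\rho\ell+S$. To see this, concatenate $T$ copies with at most $S$ deletions each, and cut the result into $\ell$ schedules of length $T$.

Let $r$ be the sum of the means of all plays made. If $Z\ge T$, applying the last bound to the slots after $T$ shows that the first $T$ slots lose at most $\rho Z-r+S$. If $Z<T$, they lose at most $\rho Z-r+\rho T$.

Before deletions, step $t$ contributes $8\varepsilon\,\mathrm{gap}(x_t)$ to $\rho Z-r$ in conditional expectation. Therefore
$$R_T(\mu)\le8\Gamma+SY+S+K.$$
Together with (4) and (5), this proves the theorem. ∎

## Appendix C. Proof of the Minimax Bounds, Theorem 4.1

Here and in Appendix D we use the following facts [20, Chapters 14 and 15]. Suppose two Bernoulli instances differ only in the mean of arm $i$, which is $a$ in the first and $b$ in the second. Let $N_i(t)$ count its plays in the first $t$ slots. The laws of these slots satisfy
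$$\mathrm{KL}=\mathbb E_aN_i(t)\cdot\mathrm{kl}(a,b),\qquad\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}.$$
Their total variation distance is at most $\sqrt{\mathrm{KL}/2}$. Every event $E$ satisfies $\mathbb P_a(E)+\mathbb P_b(E^c)\ge\frac12e^{-\mathrm{KL}}$.

Define $W(A)$ as $W$ was defined, using only the arms of $A$. If $A$ has load $\lambda_A$ and all its delays are at least $D$, then $\sqrt{x_i}\ge x_i\sqrt D$ for feasible $x$. So
$$W(A)\ge\min(1,\lambda_A)\sqrt D.\tag{6}$$

**Lemma C.1.** *If $A$ is spare and $T\ge\max(K,D_{\max})$, then $R_T^*\ge W(A)\sqrt T/400$.*

*Proof.* The maximizer defining $W(A)$ has the form $x_i=\min(1/D_i,\tau)$ with $\tau\ge1/K$. So $Tx_i\ge1$. Put
$$\gamma=1/32,\qquad\delta_i=\gamma/\sqrt{Tx_i},\qquad p_i=D_ix_i/4\le1/4.$$
Give the arms outside $A$ mean $1/2$. Independently, make each $i\in A$ *good*, with mean $1/2+\delta_i$, with probability $p_i$. Otherwise give it mean $1/2-2p_i\delta_i$.

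Start from a schedule that fills every slot without using $A$. Let each good arm claim an independent uniform residue class modulo its delay. Play it instead in every slot that it alone claims. Arm $i$ wins a given slot with probability at least $\frac34\cdot\frac{x_i}4$, so
$$\mathbb E\,\mathrm{OPT}_T\ge T/2+\tfrac3{16}\gamma W(A)\sqrt T.$$

For any learner, let $u_i$ and $v_i$ be the expected numbers of plays of arm $i$ given that it is good and not good, respectively. Since $2(1-p_i)\ge1$, the learner's expected reward is at most
$$T/2+\sum_{i\in A}p_i\delta_i(u_i-v_i).$$
Treat the other means as part of the observation. Since $N_i\le2T/D_i$, the total variation bound gives $u_i-v_i\le(2T/D_i)\cdot3\delta_i\sqrt{v_i}$. The sum is therefore at most $\frac32\gamma^2\sum_i\sqrt{v_i}$.

Now $v_i\le\frac43\mathbb EN_i$, and the vector $\mathbb EN/(2T)$ is feasible in the definition of $W(A)$. So the sum is at most $3\gamma^2W(A)\sqrt T$. Finally, $\frac3{16}\gamma-3\gamma^2>1/400$. ∎

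**Proof of (a).** Since $N_i\le2T/D_i$, Lemma 3.2 gives
$$B_n\le4\sqrt n\,\big(\sqrt2\,W+K/\sqrt T\big).\tag{7}$$
Theorem 3.4 then gives $R_T\le C(W\sqrt T+K^2L)$. The second term is absorbed because $W\ge1$ and $T\ge K^5$.

Any set of arms with load at least $2$ can fill every slot. Round its delays up to powers of two, which leaves load at least $1$. In increasing order of the rounded delays, assign unused residue classes until none remain. Each modulus divides the next, so this process covers the integers.

Sort all arms by increasing delay. Let $A'$ be the shortest prefix with load at least $2$, let $D$ be its largest delay, and let $A$ be the remaining arms. Then $A$ is spare.

The load of $A'$ is at most $3$, so $W(A')\le\sum_{i\in A'}D_i^{-1/2}\le3\sqrt D$. The load of $A$ is at least $1$, so $W(A)\ge\sqrt D$ by (6). Hence $W\le W(A')+W(A)\le4W(A)$, and Lemma C.1 applies. ∎

**Proof of (b).** *A nearly full schedule.* Let $s=\lceil\sqrt m\rceil$, and call the residue classes modulo $s$ *channels*. Sort the arms by increasing delay. Repeatedly take the shortest nonempty prefix of the remaining arms whose size $q$ is such that $sq$ is at least its largest delay. Play these $q$ arms cyclically on a fresh channel. Stop when no channel or no such prefix remains, and let $k$ be the number of channels filled.

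If a group has smallest and largest delays $D'$ and $D''$, minimality gives $q\le D''/s+1$. Its load is thus at most
$$\frac1s+\frac{D''-D'}{sm}+\frac1m.$$
Summing, the groups have total load at most $k/s+3/\sqrt m$. If $k<s$, fewer than $2m/s$ arms remain, and their load is at most $2/\sqrt m$. In either case,
$$k/s\ge\min\big(1,\ \lambda-5/\sqrt m\big).\tag{8}$$

*Lower bound.* We may assume $\lambda>1+5/\sqrt m$. Then $k=s$, so the remaining arms form a spare set with load at least $\lambda-1-3/\sqrt m$. Apply (6) and Lemma C.1, using $\lambda\le4$.

*Upper bound.* Put $b_i=1/D_i+2/T$, so that $x_i\le b_i$ on $Q$. Let $d(x)=\sum_i(b_i-x_i)$ and $\delta=(\lambda-1)_++21/\sqrt m$.

By (8) and $K\le8m$, a maximal schedule dominating the one above gives a point $x^\circ\in Q$ with $d(x^\circ)\le\delta$. Since all means are at least $1/4$,
$$\mathrm{gap}(x)\ge\langle\mu,x^\circ-x\rangle\ge d(x)/4-\delta.\tag{9}$$

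For $0<x\le b_i$, write $r=x/b_i$ and $w=1-r+m^{-1/2}$. Define
$$f_i(x)=4\sqrt{nb_i}\,\big(\sqrt r-r+w\log(6/w)\big).$$
This function is concave and at least $4\sqrt{nb_i}\,w$. For $x\le z\le\min(2x,b_i)$,
$$xf_i(x)|f_i''(z)|\ge16n\,rw\Big(\frac1{12r^{3/2}}+\frac1w\Big)\ge16n\Big(\frac{1-r}{12}+r\Big)\ge n.$$
Also $f_i(x)\le C\sqrt{nb_i}\,w\log m$ and $1/(2m)\le b_i\le3/m$. Lemma 3.2 and (9) give
$$\Psi_n(x)\le C\sqrt{nm}\,\log m\,\big(d(x)+m^{-1/2}\big)\le C'\sqrt{nm}\,\log m\,\big(\mathrm{gap}(x)+\delta\big).$$

For $n\ge(12C')^2m\log^2m$, it follows that $B_n\le C'\delta\sqrt{nm}\log m$. By (7), the smaller powers of two contribute $O(m\log m)$ in total. Theorem 3.4 completes the proof, since $m^2L=O(\sqrt T)$. ∎

## Appendix D. Proofs for Random Means, Theorems 4.2 and 4.3

### Upper Bounds

Theorem 4.2(a) and the upper bound in case 3 of Theorem 4.3 follow from Corollary 3.5.

Suppose that the other arms leave $f$ slots unused in a maximal schedule. Then arm $i$ is played at least $f/D_i$ times, because it could be placed on every $D_i$-th such slot.

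If $\lambda\le1$ and $T\ge2KD_{\max}$, then $f\ge T/D_i-K\ge T/(2D_i)$. So $N_i^-\ge T/(2D_i^2)$, while $N_i^+\le2T/D_i$. Thus $H_T\le\sum_i\log(4D_i)$, which proves Theorem 4.2(b).

The vector of remaining blocking times takes at most $\Pi=\prod_iD_i$ values. If the arms other than $i$ fill $\Pi$ consecutive slots, their state repeats, and so $i$ is spare. For an arm that is not spare we therefore have $f\ge\lfloor T/\Pi\rfloor$. In case 2 this gives $H_T=O(1)$, and hence regret $O(\log T)$.

In case 1, playing each arm on its residue class loses at most $K$.

### A Two-Point Inequality

Let $g(\mu)$ be the largest average mean reward of a simple cycle in the graph of blocking states. Every walk decomposes into simple cycles and a path with fewer than $\Pi$ edges. The plays of any cycle can be repeated from the start. So, with $\kappa=\Pi$,
$$|\mathrm{OPT}_t-t\,g(\mu)|\le\kappa\qquad\text{for all }t,\mu.\tag{10}$$

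Fix $i$ and $\mu_{-i}$. Suppose that at $\mu_i=\vartheta$, two optimal cycles play arm $i$ with frequencies $\alpha<\beta$. Let $t\le T$.

By (10), any schedule of length $T$ loses at least $tg(\mu)-r_t-2\kappa$, where $r_t$ is the mean reward of its first $t$ slots. At $\mu_i=\vartheta-\Delta$ we have
$$g(\mu)\ge g(\vartheta,\mu_{-i})-\alpha\Delta,\qquad r_t\le t\,g(\vartheta,\mu_{-i})+\kappa-\Delta N_i(t).$$
So the loss plus $3\kappa$ is at least $\Delta(N_i(t)-\alpha t)_+$. In the same way, at $\mu_i=\vartheta+\Delta$ it is at least $\Delta(\beta t-N_i(t))_+$.

Let $R^\pm$ be $3\kappa$ plus the regret at $\vartheta\pm\Delta$, and let $\mathbb E^-$ denote expectation at $\vartheta-\Delta$. Applying the testing inequality to the event $N_i(t)\ge(\alpha+\beta)t/2$ gives
$$R^-+R^+\ge\frac{(\beta-\alpha)\Delta t}4\exp\big(-c_0\Delta^2\,\mathbb E^-N_i(t)\big).\tag{11}$$
Here $c_0$ is a constant as long as $\vartheta\pm\Delta$ stay bounded away from $0$ and $1$.

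### Lower Bound in Case 2

Suppose $g$ were linear on the cube. A cycle optimal at an interior point would then play each arm $i$ with frequency $g(e_i)=1/D_i$, and hence with exact period $D_i$. The delays would be conflict-free.

So $g$ is piecewise linear but not linear. Near some interior point it is the maximum of two distinct linear functions $\langle\mu,v\rangle$ and $\langle\mu,v'\rangle$ that tie at that point. Choose $i$ with $v_i\ne v_i'$. For an open set of $\mu_{-i}$, there is then a tie at some $\vartheta$ bounded away from $0$ and $1$.

Take $t=\lceil\Delta^{-2}\rceil$ in (11). This gives $R^-+R^+=\Omega(1/\Delta)$ for $\Delta$ between $T^{-1/2}$ and a small constant. Integrating over $\Delta$ and $\mu_{-i}$ gives regret $\Omega(\log T)$.

### Lower Bound in Case 3

Let $i$ be spare, and first set all other means to $1/2$. Some cycle avoiding $i$ then earns $1/2$ per slot. At $\mu_i=1/4$, every cycle using $i$ is strictly worse. At $\mu_i=3/4$, substituting $i$ in every $D_i$-th slot beats every cycle avoiding $i$.

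Both strict comparisons persist for $\mu_{-i}$ in a neighborhood. For each such $\mu_{-i}$ there is a tie at some $\vartheta\in[1/4,3/4]$, with $\alpha=0$ and $\beta\ge1/\Pi$.

Take $t=T$ and $\Delta\le1/8$, and put $X=\Delta(R^-+R^+)$. Since $R^-\ge\Delta\,\mathbb E^-N_i(T)$, inequality (11) gives $Xe^{c_0X}\ge\beta\Delta^2T/4$. Hence
$$R^-+R^+\ge\frac{\log(\beta\Delta^2T/4)}{(c_0+1)\Delta}.$$
Integrating over $\Delta\in[T^{-1/4},1/8]$ and over $\mu_{-i}$ gives regret $\Omega(\log^2T)$. This completes the proof of Theorem 4.3. ∎

### Proof of Theorem 4.2(c)

Draw the means independently and uniformly from the interval of length $1/\phi$ centered at $1/2$. Now $g$ is the average of the $d$ largest means, and (10) holds with $\kappa=d$.

Let $\vartheta_i$ be the $d$-th largest mean among the arms other than $i$. At $\mu_i=\vartheta_i$ there is a tie with $\alpha=0$ and $\beta=1/d$. Raising all means outside the top $d$ to the $d$-th largest leaves $g$ unchanged. By (10),
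$$R_T(\mu)+3d\ge\sum_i(\vartheta_i-\mu_i)_+\,\mathbb E_\mu N_i(T).\tag{12}$$

Let $\bar R$ be the prior mean of the left side. We may assume $T\ge(4\phi K)^8\ge16^8$. If $\bar R>T^{1/4}$, then already $\bar R\ge c\phi K\log^2T$. So suppose $\bar R\le T^{1/4}$.

Fix $i$. With probability at least $1/2$, the point $\vartheta_i$ is at distance at least $1/(4\phi K)$ from both ends of the interval. Let $\omega$ be the product of two measures: the law of $\mu_{-i}$ restricted to this event, and $d\Delta/\Delta$ on $[T^{-1/4},1/(4\phi K)]$. Its total mass is at least $\frac1{16}\log T$. Also
$$\int(R^-+R^+)\,d\omega\le T^{1/4}\bar R/\phi\le T^{1/2}.$$
So $R^-+R^+\le T^{1/2}$ on a set of $\omega$-mass at least $\frac1{16}\log T-1\ge c\log T$. On that set, (11) with $t=T$ gives
$$c_0\Delta^2\,\mathbb E^-N_i(T)\ge\log\frac{T^{1/4}}{4d}\ge\frac18\log T.$$

The prior mean of the $i$-th term of (12) is therefore at least
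$$\phi\int\Delta^2\,\mathbb E^-N_i(T)\,d\omega\ge c\phi\log^2T.$$
Summing over $i$ gives $\bar R\ge c\phi K\log^2T$. The term $3d$ is absorbed when $T\ge(\phi K)^C$ with $C$ large enough. ∎

## Appendix E. Proof of Hardness, Proposition 4.4

At load $1$, a pinwheel instance is schedulable exactly when its periods are conflict-free [17]. Kobayashi, Lin and Swernofsky proved that deciding this is NP-complete even when the periods are written in unary (see [21, Section 1 and Table 1]).

Take such an instance, and put $J=(KD_{\max}+1)(D_{\max}^2+1)$. We claim that $J$ consecutive busy slots in a blocking schedule force the delays to be conflict-free.

In such a window, let arm $i$ be played $N_i$ times and be available but unplayed $w_i$ times. Then $N_iD_i+w_i\le J+D_i$. Divide by $D_i$ and sum over $i$. Since $\sum_iN_i=J$ and $\lambda=1$, we get $\sum_iw_i\le KD_{\max}$.

So there is a run of $D_{\max}^2$ slots in which every arm is played whenever it is available. On this run each arm occupies a full residue class modulo its delay. Two intersecting classes would meet within the run, so the classes are disjoint. This proves the claim.

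Now simulate the learner on Bernoulli arms with independent means uniform on $[1-1/(4J),1]$. Here $\phi=4J$. Choose a polynomially large multiple $T$ of $J$ for which the assumed regret bound is at most $T/(20J)$.

If the delays are conflict-free, then $\mathrm{OPT}_T\ge T-T/(4J)$. The expected number of idle slots is then at most $0.3\,T/J$, so fewer than $T/J$ slots are idle with probability at least $0.7$. If they are not conflict-free, at least $T/J$ slots are always idle. Counting idle slots thus decides an NP-complete problem with one-sided error. ∎
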